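\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{On the Length of the Curves\\ that Carry the Solutions of $p_n(z)=p_n(0)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random polynomials, lemniscates, level sets, square Dini condition}

\begin{abstract}
Let $p_n$ be a polynomial whose $n$ roots are drawn independently from a compactly supported continuous density on $\mathbb{C}$. Steinerberger and Wu showed that a part of the solutions of $p_n(z)=p_n(0)$ condenses on a level set $B$ of the logarithmic potential, and asked how long $B$ can be. We answer this for densities that are positive on $B$. A concave modulus of continuity $\omega$ forces $B$ to have finite length if and only if
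$$\int_0^1 \frac{\omega(t)^2}{t}\,dt<\infty .$$
The same condition decides whether the lemniscates $|p_n|=|p_n(0)|$ must have bounded expected length. Whenever it fails, we construct a density for which the solutions condense on a Jordan curve that is smooth except at two points and has infinite length. The threshold is the same for level sets of solutions of $\Delta u=f>0$ in every dimension $d\ge 2$.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is about the curves on which the solutions of a random polynomial equation collect. Let $\mu$ be a probability measure on $\mathbb{C}$ with a continuous, compactly supported density $\rho$. Let $z_1,z_2,\dots$ be independent samples of $\mu$ and put
$$p_n(z)=\prod_{k=1}^n (z-z_k),\qquad u(z)=\int_{\mathbb{C}}\log\Big|1-\frac zx\Big|\,d\mu(x).$$
Steinerberger \& Wu \cite{sw} showed that, as $n\to\infty$, the solutions of $p_n(z)=p_n(0)$ follow $\mu$ on the first of the two sets
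$$A=\{u>0\},\qquad B=\{u=0\},$$
and that the remaining mass goes to the second. For finite $n$, all solutions lie on the lemniscate
$$\Lambda_n=\{z\in\mathbb{C}:|p_n(z)|=|p_n(0)|\}.$$
Theorem 3 of \cite{sw} describes the solutions near arcs of $B$ on which $\nabla u\ne0$. Its authors then ask what happens at singular points and how long $B$ can be, expecting a bound under suitable assumptions on $\mu$. We determine how much continuity such a bound requires.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(t)=1$ for $t\ge1$. We write $f\in C^\omega$ if $|f(x)-f(y)|\le C\omega(|x-y|)$ for some $C$, and
$$I(\delta)=\int_\delta^1\frac{\omega(t)^2}{t}\,dt .$$
We call $\mu$ \emph{$\omega$-admissible} if $\rho\in C^\omega$ has compact support and is positive at every point of $B$. Every continuous, compactly supported density that is positive on $B$ is admissible for some modulus. Length means the Hausdorff measure $\HH^1$.

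\begin{theorem}[Main Result]\label{main}
For every modulus $\omega$ the following are equivalent:
\begin{enumerate}
\item[(a)] $I(0)<\infty$;
\item[(b)] $B$ has finite length for every $\omega$-admissible $\mu$;
\item[(c)] $\sup_n\mathbb{E}\,\HH^1(\Lambda_n)<\infty$ for every $\omega$-admissible $\mu$.
\end{enumerate}
\end{theorem}

The failure of (b) and (c) needs no complicated topology, and two singular points are enough. Let $N(S,\delta)$ be the least number of balls of radius $\delta$ that cover $S$.

\begin{theorem}[A curve of infinite length]\label{example}
If $I(0)=\infty$, there are an $\omega$-admissible $\mu$ and constants $c,C>0$ with the following properties.
\begin{enumerate}
\item $B$ is a Jordan curve of infinite length. Except at two points, it is smooth and $\nabla u\neq0$ on it.
\item Almost surely, the normalized counting measure of the solutions of $p_n(z)=p_n(0)$ converges weakly to
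$$\mu\big|_A+\frac{|\nabla u|}{2\pi}\,\HH^1\big|_B .$$
\item $N(B,\delta)\ge c\,\delta^{-1}e^{cI(\delta)}$ for $0<\delta\le1$, and with probability at least $1-Cn^{-1/7}$,
$$\HH^1(\Lambda_n)\ge c\,e^{cI(1/n)}.$$
\end{enumerate}
\end{theorem}

In particular, the condensed solutions fill out the whole curve. (The density on $B$ in (2) is the one of \cite[Theorem 3]{sw}, where the exponent $-1$ should read $1$, as a point mass off the unit circle shows.) Up to the constants, no admissible measure does worse than this example.

\begin{theorem}[Upper bounds]\label{upper}
For every modulus $\omega$ and every $\omega$-admissible $\mu$ there is $C$ such that, for $0<\delta\le 1$ and $n\ge1$,
$$N(B,\delta)\le C\delta^{-1}e^{CI(\delta)}\qquad\mbox{and}\qquad \mathbb{E}\,\HH^1(\Lambda_n)\le Ce^{CI(1/n)}.$$
\end{theorem}

Theorem \ref{main} follows at once from Theorems \ref{example} and \ref{upper}. As an illustration, let $\omega(t)$ behave like $(\log 1/t)^{-\alpha}$ near $0$. For $\alpha>1/2$ the expected length of $\Lambda_n$ is bounded. For $\alpha=1/2$ it is at most a power of $\log n$ and can be as large as such a power. For $0<\alpha<1/2$ the corresponding rate is $\exp(c(\log n)^{1-2\alpha})$. We do not determine the best constants in the exponents.

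For comparison, the lemniscate $|p|=1$ of a monic polynomial of large degree $n$ is longest for $z^n-1$, where its length is about $2n$ (Tao \cite{tao}). For Kac polynomials, Lundberg \& Ramachandran \cite{lr} proved that the expected length converges. Other features of lemniscates with independent roots are studied in \cite{klr}, and limit laws related to that of \cite{sw} appear in \cite{kmo,or}.

The assumption $\rho>0$ on $B$ cannot simply be dropped, even for smooth densities. Take any Jordan curve around the origin and let $G$ be the Green function of its exterior, extended by zero. Let $\Psi_j\ge0$ be smooth and convex, zero exactly on $(-\infty,1/j]$ and affine on $[2,\infty)$. If $c_j>0$ decreases fast enough, then $\sum c_j\Psi_j(G)$ is a multiple of the function $u$ of a $C^\infty$ density, and $\partial B$ is the given curve.

\section{Extension to Poisson's Equation}

\textbf{Level sets.} The deterministic part of Theorem \ref{upper} is local and holds in all dimensions. We write $D(x,r)$ for the closed ball with center $x$ and radius $r$.

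\begin{theorem}\label{poisson}
Let $d\ge2$, let $u\in C^1$ solve $\Delta u=f\in C^\omega$ in an open subset of $\mathbb{R}^d$, and let $X$ be a compact subset on which $f>0$. There is $C$ such that, for all $t\in\mathbb{R}$, $x\in\mathbb{R}^d$ and $0<\delta\le\min(R,1)$,
$$N\big(\{u=t\}\cap X\cap D(x,R),\,\delta\big)\le C\Big(\frac R\delta\Big)^{d-1}e^{CI(\delta)}.$$
If $I(0)<\infty$, the level sets of $u$ in $X$ therefore have uniformly bounded $\HH^{d-1}$ measure.
\end{theorem}

Adding $d-2$ dummy variables to the function $u$ of Theorem \ref{example} shows that the condition $I(0)<\infty$ is necessary in every dimension.

\textbf{Earlier work.} Under the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$, finiteness is elementary. Then $u\in C^2$, so locally $u$ is strictly convex along an open cone of directions, and one can count intersections with lines. We know of no earlier result beyond this range, where $D^2u$ may be unbounded and may rotate without limit. The closest work we know concerns the obstacle problem. Caffarelli \cite{caf} proved that the free boundary has finite measure for regular data, and Blank \cite{blank} showed that the Dini condition is the threshold for $C^1$ regularity at regular points.

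That flatness affects measure only through its square is the principle of Jones \cite{jones}, Toro \cite{toro} and David \& Toro \cite{dt}. It applies naturally to the critical set of $u$, which is flat at every scale. A level set need not be flat, since it may have crossings, small ovals and nearly parallel sheets. We deal with this by moving each of its points to the bottom of the nearby valley of $u$. Our subdivision of boxes is modeled on \cite{jones}, and the alternation between flat balls and balls with a lower-dimensional singular set follows Naber \& Valtorta \cite{nv}. The example combines a Riesz product with Whitney's extension method \cite[Chapter VI]{stein}.

\section{Proofs}

We begin with two lemmata on the local shape of $u$ and use them to prove Theorem \ref{poisson}. Theorem \ref{upper} follows by a first moment computation. The example comes last.

The mechanism is as follows. At scale $r$, the function $u$ is close to a quadratic polynomial with positive Laplacian. The only polynomial that lets singularities spread along a hypersurface is a multiple of the squared distance to a hyperplane. From one scale to the next this hyperplane tilts by about $\omega(r)$, and the tilt changes area by a factor of about $1+\omega(r)^2$.

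Constants never depend on the level, the scale or $n$, and $C_d$ depends only on $d$. For $L\ge1$ we will use $\omega(Lt)\le L\omega(t)$ and $I(\delta^L)\le LI(\delta)$. Note also that $\omega(t)\ge t$ on $[0,1]$ and that $I(\delta)=o(\log 1/\delta)$.

\subsection{Two Lemmata}
We work in the setting of Theorem \ref{poisson}. The function
$$\eps(r)=\int_1^\infty\omega(rs)\,\frac{ds}{s^2}\ge\omega(r)$$
is concave and nondecreasing, and it tends to $0$ with $r$. Since $\int_\delta^1\omega(rs)^2\,dr/r\le I(\delta)+\log s$, Minkowski's inequality gives
\begin{equation}\label{mink}
\int_\delta^1\eps(r)^2\,\frac{dr}r\le 2I(\delta)+C .
\end{equation}
Let $\chi_r$ be a standard radial mollifier supported in $D(0,r)$. For $x\in X$ and small $r$ put
$$H(x,r)=D^2(u*\chi_r)(x),\qquad \lambda(x,r)=\|H(x,r)\| .$$
The trace of $H$ is $f*\chi_r(x)$, which lies between two positive constants. Hence $\lambda\ge c$.

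\begin{lemma}\label{approx}
Fix $b\ge1$. For $x,x'\in X$ and small $r$,
\begin{align}
|\nabla u(y)-\nabla u(y')-H(x,r)(y-y')|&\le Cr\eps(r)&&\mbox{if } y,y'\in D(x,br),\label{lin}\\
\|H(x,r)-H(x',r')\|&\le C\eps(r)&&\mbox{if } |x-x'|\le br,\ 1/b\le r'/r\le b.\label{hess}
\end{align}
\end{lemma}

\begin{proof}
Cut $f$ off away from $X$, so that $f\in C^\omega(\mathbb{R}^d)$ has compact support. Near $X$, the gradient of $u$ is $K*f$ plus a harmonic term, where $K$ is the gradient of the fundamental solution. Put $K_r=K*\chi_r$. The kernel $K-K_r$ is odd, is supported in $D(0,r)$ and has $L^1$ norm at most $Cr$. Therefore $|\nabla u-\nabla (u*\chi_r)|\le Cr\omega(r)$. The kernel $D^2K_r$ is odd and bounded by $C(r+|y|)^{-d-1}$, so
$$|D^3(u*\chi_r)|\le C+C\int_{\mathbb{R}^d}\frac{\omega(|y|)}{(r+|y|)^{d+1}}\,dy\le \frac{C\eps(r)}r .$$
Taylor's formula now gives \eqref{lin}. To get \eqref{hess}, apply \eqref{lin} for both pairs, with a larger $b$, to points $y,y'\in D(x,r)$.
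\end{proof}

We say that $(x,r)$ is \emph{flat} if $|\nabla u(x)|\le\lambda r$ and $d-1$ eigenvalues of $H(x,r)$ have modulus at most $\lambda/(2d)$, where $\lambda=\lambda(x,r)$. Because the trace is positive and bounded, the last eigenvalue is then $+\lambda$, and $\lambda\le C$. Let $e(x,r)$ be the corresponding unit eigenvector, defined up to sign. The spectral gap is at least $\lambda/2$. Hence, for two flat pairs as in \eqref{hess} and a suitable choice of sign,
\begin{equation}\label{angle}
|e(x,r)-e(x',r')|\le C\eps(r).
\end{equation}
From now on $b=2\sqrt d+4$.

\begin{lemma}\label{nonflat}
For every $0<\theta<1$ there are $r_\theta,C_\theta>0$ with the following property. Suppose that $x\in X$, $r\le r_\theta$ and $(x,r)$ is not flat, and let $Z=X\cap\{u=u(x)\}$. Then $Z\cap D(x,br)=Z_1\cup Z_2$, where $Z_1$ is covered by $C_d\,\theta^{2-d}$ balls of radius $\theta r$ centered in $Z$, and
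$$N(Z_2,\delta)\le C_\theta (r/\delta)^{d-1}\qquad\mbox{for } 0<\delta\le r.$$
\end{lemma}

\begin{proof}
Let $Z_1$ consist of the points of $Z\cap D(x,br)$ at which $|\nabla u|\le\eta\lambda r$, and let $Z_2$ be the rest. We claim that, for small $\eta$ and $r$, the set $Z_1$ lies within $\theta r$ of an affine subspace of dimension $d-2$. This gives the first assertion.

Suppose there is a sequence of counterexamples with $\eta,r\to0$, and consider the functions
$$y\mapsto \frac{u(x+ry)-u(x)}{\lambda r^2}\qquad\mbox{on } D(0,b).$$
The sets $Z_1$ are nonempty, so by \eqref{lin} a subsequence converges in $C^1$ to a quadratic polynomial $P$ with $P(0)=0$ and $\|D^2P\|=1$. The rescaled sets $Z_1$ accumulate only on the affine subspace $S=\{P=0,\ \nabla P=0\}$. Thus $\dim S=d-1$ and $P=\pm\frac12\dist(\cdot,S)^2$. So $D^2P$ has rank one, and $P(0)=0$ forces $\nabla P(0)=0$. Then $(x,r)$ is eventually flat, which is a contradiction.

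Fix such an $\eta<1$ and let $y\in Z_2$. If $r$ is small enough, \eqref{lin} gives
$$|\nabla u-\nabla u(y)|\le \lambda\eta r/8+Cr\eps(r)\le|\nabla u(y)|/4\qquad\mbox{on } D(y,\eta r/8).$$
In this ball $Z$ is contained in a $1$-Lipschitz graph. Since $C\eta^{-d}$ such balls cover $Z_2$, the second assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{poisson}}
\begin{proof}
Fix a level $t$ and put $Z=X\cap\{u=t\}$. We use the scales
$$r_{j+1}=\frac{r_j}2\big(1+C_1\eps(r_j)^2\big).$$
The constant $C_1$ is chosen in Step 2. After that, $r_0$ is taken small, and in particular so small that $1/2\le r_{j+1}/r_j\le2/3$. The constants in Step 1 use only these two inequalities and do not depend on $C_1$.

Fix an integer $m$. Call $D(z,br_j)$ a \emph{final ball of generation $j$} if $z\in Z$, $j\le m$, and either $j=m$ or $(z,r_j)$ is not flat. We first show that for $x\in Z$ and $k\le m$, the set $Z_0=Z\cap D(x,r_k)$ is covered by final balls whose generations $j_i\ge k$ satisfy
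\begin{equation}\label{kraft}
\sum_i 2^{-(d-1)(j_i-k)}\le C_d .
\end{equation}
For $z\in Z_0$ let $\tau(z)$ be the least $j\ge k$ for which $D(z,br_j)$ is final. If $\tau(z)=k$ for some $z$, one ball suffices. So assume that $\tau>k$ on $Z_0$.

\smallskip
\emph{Step 1: moving into the valley.} For $z\in Z_0$ let $l=\tau(z)-1$ be its last flat scale. Put $e=e(z,r_l)$ and
$$z^*=z-\frac{\nabla u(z)\cdot e}{\lambda(z,r_l)}\,e .$$
Then $|z^*-z|\le r_l$, and \eqref{lin} gives $|\nabla u(z^*)|\le Cr_l$ and $|\nabla u(z^*)\cdot e|\le Cr_l\eps(r_l)$. For $k\le j\le l$, repeated use of \eqref{angle} shows that $e(z,r_j)$ is within $C(l-j)\eps(r_j)$ of $\pm e$. Therefore
\begin{equation}\label{valley}
|\nabla u(z^*)\cdot e(z,r_j)|\le C(1+l-j)\,r_l\,\eps(r_j)\le Cr_j\eps(r_j).
\end{equation}
Now let $z,y\in Z_0$ satisfy $\tau(z),\tau(y)>j\ge k$ and $|z-y|\le br_j$. By \eqref{angle} and $|\nabla u(y^*)|\le Cr_j$, the bound \eqref{valley} for $y^*$ remains true with $e(z,r_j)$ in place of $e(y,r_j)$. Take the scalar product of \eqref{lin}, applied to $y^*$ and $z^*$, with the eigenvector $e(z,r_j)$. Since $\lambda\ge c$, we obtain
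\begin{equation}\label{thin}
|(y^*-z^*)\cdot e(z,r_j)|\le \tfrac12 C_2\,r_j\eps(r_j)
\end{equation}
for some constant $C_2$. We may assume $C_2\eps(r_0)\le1$.

\smallskip
\emph{Step 2: subdivision.} For $S\subset Z_0$ write $S^*=\{z^*:z\in S\}$. Call $S$ a \emph{cell of generation $j$} if $\tau>j$ on $S$ and, for some $z\in S$, the set $S^*$ lies in a rectangular box with $d-1$ sides of length $r_j$ and one side of length $C_2r_j\eps(r_j)$ parallel to $e=e(z,r_j)$. Such a cell has
$$\diam S\le(\sqrt d+2)r_j\le br_{j+1}.$$
Split $Z_0$ into at most $C_d$ sets $S$ with $\diam S^*\le r_k$. By \eqref{thin}, these are cells of generation $k$.

Given a cell of generation $j$, halve the $d-1$ long sides of its box. This splits the cell into at most $2^{d-1}$ nonempty pieces $S'$. If $\tau(z')=j+1$ for some $z'\in S'$, then the final ball $D(z',br_{j+1})$ covers $S'$ and we stop.

Otherwise $S'$ is a cell of generation $j+1$, as we now check. Pick $z'\in S'$ and put $e'=e(z',r_{j+1})$. By \eqref{angle}, the angle $\vartheta$ between $e$ and $e'$ is at most $C\eps(r_j)$. Let $v_1,\dots,v_{d-1}$ be the directions of the long sides, and let $v_i'$ be their images under the rotation in the plane of $e,e'$ that takes $e$ to $e'$. Then
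$$|v_i'\cdot e|\le\vartheta,\qquad |v_i'\cdot v_h-\delta_{ih}|\le\vartheta^2 .$$
The width of $(S')^*$ in the direction $v_i'$ is thus at most
$$\frac{r_j}2(1+d\vartheta^2)+\vartheta\, C_2r_j\eps(r_j)\le r_{j+1},$$
provided $C_1$ is large enough. Its width in the direction $e'$ is at most $C_2r_{j+1}\eps(r_{j+1})$ by \eqref{thin}.

The process ends by generation $m$. It starts from at most $C_d$ cells and each cell has at most $2^{d-1}$ pieces, which proves \eqref{kraft}.

\smallskip
\emph{Step 3: counting.} Let $M<\infty$ be the least number such that
$$N(Z\cap D(x,r_k),r_m)\le M\,2^{(d-1)(m-k)}\qquad\mbox{for all } x\in Z,\ 0\le k\le m .$$
Let $s\ge1$ be an integer, put $\theta=2^{-s}$, and assume $r_0\le r_\theta$. Consider a final ball $D$ of generation $j$. If $j+s>m$, then $N(D,r_m)$ is bounded in terms of $s$ and $d$. If $j+s\le m$, we use Lemma \ref{nonflat} together with $\theta r_j\le r_{j+s}$ and $r_j/r_m\le2^{m-j}$. In both cases
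$$N(Z\cap D,r_m)\le\big(C_s+C_d\,2^{s(d-2)}2^{-s(d-1)}M\big)\,2^{(d-1)(m-j)} .$$
Summing with \eqref{kraft} gives $M\le C_s'+C_d2^{-s}M$. We choose $s$, depending only on $d$, so that $C_d2^{-s}\le1/2$. Then $M\le 2C_s'$, independently of $m$ and $t$. Finally, by \eqref{mink},
$$2^{m-k}=\frac{r_k}{r_m}\prod_{j=k}^{m-1}\big(1+C_1\eps(r_j)^2\big)\le C\,\frac{r_k}{r_m}\,e^{CI(r_m)} .$$
This is the assertion for $R=r_k$, $\delta=r_m$ and $x\in Z$. The general case follows by passing to the nearest scales and, if $R>r_0$, covering $X$ by finitely many balls.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We use two standard inequalities. First, a sum of $m$ independent real random variables with densities bounded by $L$ has a density bounded by $CL/\sqrt m$ (Rogozin \cite{rog}; see also \cite{bc}). Second, independent centered real random variables satisfy $\mathbb{E}|\sum\xi_j|^\kappa\le2\sum\mathbb{E}|\xi_j|^\kappa$ for $1\le\kappa\le2$ (von Bahr \& Esseen \cite{be}).

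\begin{proof}
We have $\Delta u=2\pi\rho$, and $u\to\infty$ at infinity. So there is $t_0>0$ such that $\rho>0$ on the compact set $X=\{|u|\le t_0\}$. Theorem \ref{poisson} applies to $X$ and gives the bound for $N(B,\delta)$.

It also gives, for small $t>0$,
\begin{equation}\label{area}
\operatorname{area}\{|u|\le t\}\le Ct^{1/3}.
\end{equation}
Indeed, if $|u(z)|\le t$, then the mean of $u$ over the circle of radius $C\sqrt t$ around $z$ is at least $t$. Hence $z$ is within $C\sqrt t$ of $\{u=t\}$, and the area is at most $CtN(\{u=t\},\sqrt t)\le C\sqrt t\,e^{CI(\sqrt t)}$.

Let $\mu$ be supported in $D(0,R_0)$. Then $\Lambda_n\subset D(0,2R_0)$, so $\HH^1(\Lambda_n)\le Cn$ by Crofton's formula, and we may assume that $n$ is large. Put $D_0=D(0,3R_0)$ and
$$Y_j(z)=\log|1-z/z_j|,\qquad v=\frac1n\sum_{j=1}^nY_j,$$
so that $\mathbb{E}Y_j=u$ and $\Lambda_n=\{v=0\}$.

\smallskip
\emph{Step 1: one summand.} We claim that for $z\in D_0\setminus\{0\}$,
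\begin{equation}\label{one}
Y_j \mbox{ has a density bounded by } C/|z|,\qquad \mathbb{E}Y_j^2\le C|z| .
\end{equation}
The variable $\zeta=z/z_j$ satisfies $|\zeta|\ge|z|/R_0$, and its density is at most
$$F(\zeta)=C|z|^2(|z|+|\zeta|)^{-4}.$$
The density of $Y_j$ at $\log s$ is therefore at most $s\int_{|\zeta-1|=s}F\,d\HH^1$. For $s\le2$ this is at most $C/|z|$, because any circle has length at most $2\pi r$ inside $D(0,r)$. For $s>2$ it is bounded. In the second moment, the region $|\zeta|\le1/2$ contributes at most $C\int|\zeta|F\le C|z|$, and the rest contributes at most $C|z|^2$. This proves \eqref{one}.

We also have $|\nabla Y_j|=1/|z-z_j|$, whose moments of any order $\kappa<2$ are bounded uniformly in $z$. We fix $\kappa$ by $1/\kappa=0.52$.

\smallskip
\emph{Step 2: the first moment.} Since $v$ has finitely many critical points,
$$\HH^1(\Lambda_n)\le\liminf_{h\to0}\frac1{2h}\int_{D_0\cap\{|v|<h\}}|\nabla v| .$$
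Split the indices into three blocks of size at least $n/4$. Accordingly, write
$$v=u+T_1+T_2+T_3$$
with independent centered functions $T_i$. At a point $z$, each $T_i$ has a density bounded by $C\sqrt n/|z|$, and $\|\nabla T_i\|_{L^\kappa(\mathbb{P})}\le Cn^{-0.48}$. By Chebyshev's inequality, the event $E_l=\{|T_l|\ge|u|/4\}$ has probability at most $Cq$, where
$$q(z)=\min\Big(1,\frac{|z|}{n\,u(z)^2}\Big).$$
For small $h$, the event $|v(z)|<h$ implies one of the $E_l$. For each pair $i,l$ there is a block different from both. We integrate over that block first and then use H\"older's inequality, which gives
$$\limsup_{h\to0}\frac1{2h}\,\mathbb{E}\big[|\nabla v|\,1_{|v|<h}\big]\le \frac{C\sqrt n}{|z|}\Big(|\nabla u|\,q+n^{-0.48}q^{0.48}\Big).$$
The same argument without the events $E_l$ bounds the expression under the $\limsup$ by $C\sqrt n/|z|$ for all $h$. This is integrable on $D_0$, so Fatou's lemma yields
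\begin{equation}\label{kr}
\mathbb{E}\,\HH^1(\Lambda_n)\le C\sqrt n\int_{D_0}\frac{|\nabla u|\,q}{|z|}+Cn^{0.02}\int_{D_0}\frac{q^{0.48}}{|z|}.
\end{equation}

\smallskip
\emph{Step 3: the two integrals.} Where $|u|>n^{-1/4}$ we have $q\le Cn^{-1/2}$. The remaining set has area at most $Cn^{-1/12}$ by \eqref{area}, so the integral of $1/|z|$ over it is at most $Cn^{-1/24}$. The second term of \eqref{kr} therefore tends to $0$.

In the first term, each of the regions $|u|>t_0$, $|\nabla u|\le1/n$ and $|z|\le1/n$ contributes $O(n^{-1/2})$. For $|t|\le t_0$ and $R\ge1/n$ we have
$$\HH^1\big(\{u=t,\ |\nabla u|>1/n\}\cap D(0,R)\big)\le CRe^{CI(1/n)} .$$
To see this, apply Theorem \ref{poisson} with $\delta=n^{-3}$. As $\nabla u$ is H\"older continuous with exponent $1/2$, the set lies in a $1$-Lipschitz graph inside each ball of the covering. By the coarea formula, the rest of the annulus $R/2<|z|\le R$ thus contributes at most
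$$\frac{C\sqrt n}R\cdot Re^{CI(1/n)}\int_{\mathbb{R}}\min\Big(1,\frac R{nt^2}\Big)\,dt\le C\sqrt R\,e^{CI(1/n)} .$$
Summing over dyadic $R\le 6R_0$ completes the proof.
\end{proof}

\subsection{The example: proof of Theorem \ref{example}}
We build a nonrectifiable curve $\Gamma$ with flatness $\omega$, then a function that is essentially $\frac12\dist(\cdot,\Gamma)^2$, and finally lower this function slightly along an arc of $\Gamma$. Throughout, $a>0$ is a sufficiently small absolute constant. The constants in Steps 1 and 2 are absolute and independent of $a$.

\begin{proof}
\emph{Step 1: the curve.} Put $\omega_j=\omega(4^{-j})$. For $j\ge1$ let $a_j=a\omega_j$ if $\omega_{j+1}\ge\omega_j/2$, and $a_j=0$ otherwise. The sequence $4^j\omega_j$ is nondecreasing and at least doubles after each index of the first kind. The sequence $\omega_j$ is nonincreasing and at least halves after each index of the second kind. Hence
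\begin{equation}\label{coef}
\sum_{j\le k}4^ja_j\le 2a\,4^k\omega_k,\qquad \sum_{j\le k}a_j^2\ge a^2\big(c\,I(4^{-k})-C\big).
\end{equation}
Define
$$g_k(s)=\prod_{j=1}^k\big(1+ia_j\sin 4^js\big),\qquad R_k(s)=4^{-k}|g_k(s)| .$$
For real $s$ we have $|g_k|\ge1$, $R_0=1$ and $1/4\le R_{k+1}/R_k\le1/3$.

Let $\xi=4^{k+1}$. From $|\sin(s+iy)-\sin s|\le e^{|y|}-1$ we get $|g_k(s+iy)|\le|g_k(s)|e^{\xi|y|/3}$. So $g_k(s)e^{\pm i\xi s}$ has the $\pi$-periodic primitive
$$\mp i\int_0^\infty g_k(s\pm iy)\,e^{\pm i\xi s-\xi y}\,dy,$$
whose modulus is at most $\frac32|g_k(s)|/\xi$. Consequently $g_{k+1}-g_k$ has a $\pi$-periodic primitive $h_{k+1}$ with $|h_{k+1}|\le a_{k+1}R_k$. Put
$$\gamma(s)=s+\sum_{k\ge1}\big(h_k(s)-h_k(0)\big),\qquad \Gamma=\gamma(\mathbb{R}).$$
Then $|\gamma(s)-s|\le Ca$, $\gamma(0)=0$ and $\gamma(\pi)=\pi$.

By \eqref{coef}, $|g_k'/g_k|\le2a4^k\omega_k$. Thus $g_k(s')/g_k(s)=1+O(a\omega_k)$ for $|s'-s|\le4^{-k}$. Summing the bounds for $h_j$ with $j>k$, we obtain
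\begin{equation}\label{affine}
|\gamma(s')-\gamma(s)-g_k(s)(s'-s)|\le Ca\,\omega_kR_k(s)\qquad\mbox{for } |s'-s|\le4^{-k}.
\end{equation}
We apply this at the scale of $|s'-s|$, and use $|\gamma(s)-s|\le Ca$ if $|s'-s|>1$. This gives
\begin{equation}\label{colip}
|\gamma(s')-\gamma(s)|\ge\frac{|s'-s|}2,\qquad\mbox{and}\qquad |\gamma(s')-\gamma(s)|\ge \frac{R_k(s)}8\quad\mbox{if } |s'-s|\ge4^{-k}.
\end{equation}
So $\Gamma$ is a simple curve going to infinity in both directions. It divides the plane into two unbounded domains $\Omega^\pm$. Since $g_k(0)=g_k(\pi)=1$, we also get
\begin{equation}\label{ends}
|\gamma(s)-s|\le Ca\min(|s|,|s-\pi|).
\end{equation}

Write $d_\Gamma=\dist(\cdot,\Gamma)$. We claim that for every $y=\gamma(s)$ and $r>0$ there is a line $L$ through $y$ with
\begin{equation}\label{reif}
|d_\Gamma-\dist(\cdot,L)|\le Ca\,r\,\omega(r)\qquad\mbox{on } D(y,r).
\end{equation}
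For $r>1/32$ the horizontal line works. Otherwise choose $k$ with $R_{k+1}(s)<32r\le R_k(s)$, and let $L=y+\mathbb{R}g_k(s)$. By \eqref{colip}, only parameters with $|s'-s|\le4^{-k}$ are mapped into $D(y,2r)$. Now \eqref{reif} follows from \eqref{affine} and $4^{-k}\le R_k(s)\le128r$. In particular $\Gamma$ has no Lebesgue density points, so it has area zero.

\smallskip
\emph{Step 2: the valley.} Take a Whitney decomposition of $\mathbb{C}\setminus\Gamma$ into squares $Q$ with sides $\ell_Q$, and the usual smooth partition of unity $\chi_Q$. The supports have bounded overlap, $d_\Gamma$ is comparable to $\ell_Q$ on the support of $\chi_Q$, and $|D^j\chi_Q|\le C_j\ell_Q^{-j}$. By \eqref{reif} there are lines $L_Q$ with $|d_\Gamma-\dist(\cdot,L_Q)|\le Ca\,\ell_Q\,\omega(\ell_Q)$ within distance $10\ell_Q$ of $Q$. Put
$$P_Q=\tfrac12\dist(\cdot,L_Q)^2,\qquad V=\sum_Q\chi_QP_Q,\qquad V=0\mbox{ on }\Gamma .$$
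If the supports of $\chi_Q$ and $\chi_{Q'}$ meet, the quadratic polynomial $P_Q-P_{Q'}$ is $O(a\,\omega(\ell_Q)\ell_Q^2)$ on a disk of radius comparable to $\ell_Q$. Its derivatives obey the corresponding scaled bounds. Hence $|D^j(V-P_Q)|\le Ca\,\omega(d_\Gamma)d_\Gamma^{2-j}$ on $Q$ for $0\le j\le3$. Off $\Gamma$ we therefore have
\begin{gather*}
V=\tfrac12d_\Gamma^2\,(1+O(a)),\qquad |\nabla V|=d_\Gamma\,(1+O(a)),\qquad |D^2V|\le C,\\
|\Delta V-1|\le Ca\,\omega(d_\Gamma),\qquad |\nabla\Delta V|\le Ca\,\omega(d_\Gamma)/d_\Gamma .
\end{gather*}
The first line shows that $V\in C^{1,1}(\mathbb{C})$. The second shows that $\Delta V$, set equal to $1$ on $\Gamma$, belongs to $C^\omega$. Indeed, if $|z-z'|\le d_\Gamma(z)/2$, use the gradient bound and the fact that $\omega(t)/t$ is nonincreasing. Otherwise both values are within $C\omega(|z-z'|)$ of $1$.

\smallskip
\emph{Step 3: the measure.} By \eqref{coef}, $\sum a_j^2=\infty$. For $m\ge1$ let $k_m$ be the least $k$ with $\sum_{j\le k}a_j^2\ge100m$, and put $\delta_m=4^{-k_m}\le4^{-100m}$. Choose a function $\sigma$ on $[0,\pi]$ that is smooth and positive on $(0,\pi)$, vanishes to third order at both ends, has $C^3$ norm at most $1/10$, and satisfies
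$$\sigma=\delta_m\quad\mbox{on }[4^{-m},2\cdot4^{-m}]\qquad\mbox{for all } m\ge1 .$$
Joining these plateaus by rescaled copies of one smooth step does this, since the $j$-th derivative of the step following the plateau of height $\delta_m$ is $O(\delta_m4^{jm})$. Let $\psi=\sigma^2$ on $[0,\pi]$ and $\psi=-\dist(\cdot,[0,\pi])^4$ elsewhere, and put
$$w(z)=V(z)-\psi(\operatorname{Re}z).$$
Then $\Delta w\ge1/2$, $\Delta w$ is locally in $C^\omega$, $w(0)=0$, and $w>0$ outside $D(0,4)$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $D(0,6)$ and supported in $D(0,7)$. Let $\Phi$ be smooth and radial with $\Phi=0$ on $D(0,5)$, and with $\Delta\Phi\ge0$ supported in $D(0,8)$. We take $\Delta\Phi$ positive and so large on $6\le|z|\le7$ that $W=\chi w+\Phi$ is subharmonic.

Then $\Delta W\in C^\omega$ has compact support and is positive on $D(0,5)$. Moreover $W>0$ outside $D(0,4)$, and $W=M\log|z|+\mbox{const}$ near infinity for some $M>0$. Let $\mu$ have the density $\Delta W/(2\pi M)$. By Liouville's theorem, $W=Mu$. Thus $\mu$ is $\omega$-admissible, $Mu=w$ on $D(0,5)$, and $B=\{w=0\}$.

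\smallskip
\emph{Step 4: $B$ is a Jordan curve.} By \eqref{ends}, the only points of $B$ outside the strip $\Sigma=\{0<\operatorname{Re}z<\pi\}$ are $0$ and $\pi$. On $\overline\Sigma$, the function $w$ has the same sign as
$$\phi=\sqrt{V}-\sigma(\operatorname{Re}z).$$
This function is smooth on $\Sigma\setminus\Gamma$ and has no critical point there, because $|\nabla\sqrt V|\ge1/2>|\sigma'|$. Since $B\cap\Sigma$ misses $\Gamma$, it is a smooth one-dimensional manifold on which $\nabla w\ne0$. Each of its components is a closed curve or an arc whose ends tend to points of $\{0,\pi\}$.

The set $B\cap\overline{\Omega^+}$ contains no Jordan curve. The interior of such a curve would lie in $\Sigma\cap\Omega^+$, and $\phi$ would have a critical point in it. Hence $B\cap\Omega^+$ has at most one component, and that component joins $0$ to $\pi$. It is nonempty, because $w$ changes sign in $\Omega^+$. The same holds in $\Omega^-$, so $B$ is a Jordan curve.

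\smallskip
\emph{Step 5: length.} Fix $m$ and write $k=k_m$, $\delta=\delta_m$ and $J=[\frac54 4^{-m},\frac74 4^{-m}]$. We have
$$\log|g_k(s)|\ge\frac14\sum_{j\le k}a_j^2\sin^24^js,$$
and for $j\ge m+2$ the mean of $\sin^24^js$ over $J$ is at least $2/5$. So the mean of $\log|g_k|$ over $J$ is at least $9m$. By Jensen's inequality, $\int_J|g_k|\ge e^m$.

Divide $J$ into intervals $J'$ of length $\delta$ and keep every $21$st of them, choosing the residue class that carries the largest share of this integral. By \eqref{colip}, the arcs $\gamma(J')$ we keep are at least $10\delta$ apart. By \eqref{affine}, each has diameter at least $\frac14\int_{J'}|g_k|$. Therefore $\gamma(J)$ contains at least $ce^m/\delta$ points $y$ at mutual distances at least $10\delta$.

By \eqref{ends}, $\psi(\operatorname{Re}z)=\delta^2$ on each disk $D(y,5\delta)$. Let $\nu$ be a unit normal to the line given by \eqref{reif} for this disk. Step 2 gives
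$$w\le-\delta^2/4\quad\mbox{on } D(y,\delta),\qquad w\ge\delta^2/4\quad\mbox{on } D(y+4\delta\nu,\delta).$$
Let $h:\mathbb{C}\to[-\infty,\infty)$ be continuous, and suppose that
\begin{equation}\label{close}
|h-w|<\delta^2/4\quad\mbox{on $D(0,5)$ outside a set of area at most }\delta^2 .
\end{equation}
Then $h(z)<0<h(z+4\delta\nu)$ for all $z$ in a subset of $D(y,\delta)$ of area at least $2\delta^2$. Each of the corresponding segments contains a zero of $h$. So the zeros of $h$ in the interior of $D(y,5\delta)$ project along $\nu$ onto a set of length at least $\delta$. Summing over $y$ gives
$$\HH^1(\{h=0\})\ge ce^m .$$

Taking $h=w$ and letting $m\to\infty$ shows that $B$ has infinite length, which completes (1). The same projections show that $N(B,r)\ge ce^m/r$ for $r\le\delta_m$. For small $r$, let $m(r)$ be the largest $m$ with $\delta_m\ge r$. Then $m(r)\ge cI(r)-C$ by \eqref{coef}. This proves the first half of (3).

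For the second half take $h=Mv$, where $v=\frac1n\log|p_n/p_n(0)|$, and $m=m(n^{-1/7})$. By \eqref{one},
$$\mathbb{E}\int_{D(0,5)}|h-w|^2\le \frac Cn .$$
By Markov's inequality, \eqref{close} fails with probability at most $C/(n\delta_m^6)\le Cn^{-1/7}$. When it holds, $\HH^1(\Lambda_n)\ge ce^m$, and $m\ge cI(n^{-1/7})-C\ge \frac c7I(1/n)-C$.

\smallskip
\emph{Step 6: the solutions.} The argument for (2) is the standard one, see \cite{or}. By the law of large numbers and Fubini's theorem, almost surely $v\to u$ almost everywhere. Since $B$ has area zero, it follows that almost surely
$$\frac1n\log\Big|\frac{p_n}{p_n(0)}-1\Big|\to\max(u,0)\qquad\mbox{almost everywhere.}$$
These functions are subharmonic and, almost surely, locally uniformly bounded above. So they converge in $L^1_{\rm loc}$. All solutions lie in a fixed disk, so their normalized counting measures converge weakly to $\frac1{2\pi}\Delta\max(u,0)$. Away from $0$ and $\pi$, Green's formula identifies this with the measure in (2). It has no atoms, because $u$ is locally bounded.
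\end{proof}

\end{document}
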